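\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{notation}{Notation}
\newtheorem*{algo}{Algorithm}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}

\title[A Short Proof of Multiclass Learnability]{A Short Proof of the Characterization of Multiclass Learnability}
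\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brukhim, Carmon, Dinur, Moran and Yehudayoff (2022) proved that a concept class with arbitrarily many labels is PAC learnable exactly when its DS dimension is finite. We give a short and self-contained proof of their theorem, including its error bounds in the realizable and agnostic cases.

The combinatorial part of the proof is a single linear system. It has an unknown univariate polynomial for each vertex of the one-inclusion graph and an equation for each edge. A nonzero solution exhibits a large pseudo-cube. If there is no such solution, then the graph satisfies Hall's condition, and a matching yields a learner.

A separate section gives an elementary proof of the second result of the same paper, that there is a non-learnable class of Natarajan dimension~$1$.
\end{abstract}

\maketitle

\section{Introduction}

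Which classification problems can be learned from random examples? With two labels, the answer is given by the VC dimension. With finitely many labels, it is given by the dimension of \citet{Nat89}. The case of an arbitrary label set took three more decades. One reason is that empirical risk minimization over the class may fail even when the class is learnable.

\citet{DS14} approached the problem through the one-inclusion graph \citep*{HLW94,RBR06}. They defined what is now called the DS dimension, and showed that it is finite for every learnable class. The converse is the main theorem of \citet*{BCDMY22}. Their proof first reduces the number of labels by list learning. It then solves the reduced problem using shifting, an auxiliary dimension and a multiclass Sauer lemma, and it composes the two resulting compression schemes.

The simplest earlier proof that we know of combines two works from 2026. \citet*{HMMS26} proved that the real functions on a finite class of DS dimension $d$ are spanned by monomials that involve at most $d$ coordinates. Their argument is an induction on the number of coordinates, in which each step peels the class and builds a triangular system of interpolating polynomials. \citet{Pab26} selected a basis among these monomials and compared it with one subspace for each coordinate. This showed that the one-inclusion graph has density at most $d$, after which known reductions give learnability. \citet{Li26} refined the density bound by working over $\mathbb F_2$, again through a spanning theorem followed by a count of basis elements.

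This paper reaches the density bound directly (Lemma~\ref{lem:edges}). There is no spanning theorem, induction, peeling or choice of basis. We use two facts: a homogeneous linear system with more unknowns than equations has a nonzero solution, and a nonzero polynomial has no more roots than its degree. The passage from this bound to PAC learning follows known ideas, which we credit and prove in place. The only results we quote are the marriage theorem and Hoeffding's inequality.

\begin{remark}
Like \citet{BCDMY22}, we assume that the predictors and events under discussion are measurable. This is automatic when the domain and the label set are countable. The dimensions are defined in Section~\ref{sec:dims}.
\end{remark}

\subsection{Results}

We prove the characterization in the following form.

\begin{atheorem}[\citealp{BCDMY22}]\label{thm:A}
For a non-empty class $\cH\subseteq\Y^\X$, realizable PAC learnability, agnostic PAC learnability and finiteness of the DS dimension are equivalent.
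\end{atheorem}

We also reprove its companion, by an independent argument.

\begin{atheorem}[\citealp{BCDMY22}]\label{thm:B}
Some class of Natarajan dimension $1$ has infinite DS dimension, and hence is not PAC learnable.
\end{atheorem}

The substance of Theorem~\ref{thm:A} is a quantitative statement. For a distribution $\cD$ on $\X\times\Y$, write $L_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$ and $L_\cD(\cH)=\inf_{h\in\cH}L_\cD(h)$. The distribution is \emph{realizable} if $L_\cD(\cH)=0$.

\begin{theorem}\label{thm:rates}
Let $d,n\ge1$ be integers, and let $\cH\subseteq\Y^\X$ be a non-empty class of DS dimension at most $d$. For $\delta\in(0,1)$ put
\[
r=4d\lceil5\log_2(2n)\rceil,\qquad \lambda=(r+1)\ln(3n)+\ln(1/\delta).
\]
There is a learning algorithm $S\mapsto\hat h$ such that, for every $\cD$ and $\delta$, each of the following holds with probability at least $1-\delta$ over $S\sim\cD^n$.
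\begin{description}
\item[Realizable Case] If $\cD$ is realizable, then $L_\cD(\hat h)\le 2\lambda/n$.
\item[Agnostic Case] $L_\cD(\hat h)\le L_\cD(\cH)+3\sqrt{\lambda/n}$.
\end{description}
\end{theorem}

Here $\lambda=O(d\log^2(2n)+\log(1/\delta))$. Theorem~\ref{thm:rates} therefore implies both bounds of \citet[Theorem~1]{BCDMY22}, which have $\tilde O(d^{3/2}+\log(1/\delta))$ in place of $\lambda$. The linear dependence on $d$ is due to \citet{Pab26}, who obtains still sharper rates by invoking the results of \citet{ACSZ23} and \citet{CEHKMMZ25}. Our contribution is the proof.

\subsection{Roadmap}
Section~\ref{sec:oig} contains the new argument and turns it into a prediction rule. Section~\ref{sec:learn} proves Theorems~\ref{thm:rates} and~\ref{thm:A}. Section~\ref{sec:nat} proves Theorem~\ref{thm:B}, and is not needed for the characterization.

\section{From the DS Dimension to Prediction}\label{sec:oig}

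In this section we show that a small DS dimension forces the one-inclusion graph to have many edges, and that many edges allow good predictions.

\subsection{Patterns and Pseudo-cubes}\label{sec:dims}

\begin{notation}
We write $[n]=\{1,\ldots,n\}$ and $\cH|_D=\{h|_D:h\in\cH\}$. A \emph{pattern} on a finite set $D$ is a map $D\to\Y$. A finite set of examples $(x,y)$ is \emph{realizable} if some $h\in\cH$ is correct on all of them. Such a set is the graph of a pattern, and we identify the two.
\end{notation}

\begin{definition}[DS and Natarajan Dimensions]
A \emph{pseudo-cube} on $D$ is a finite non-empty set $B$ of patterns on $D$ such that, for all $u\in B$ and $x\in D$, some member of $B$ differs from $u$ at $x$ and nowhere else. The \emph{DS dimension} of $\cH$ is the supremum of $|D|$ over the finite sets $D$ for which $\cH|_D$ contains a pseudo-cube. The \emph{Natarajan dimension} is defined in the same way, allowing only pseudo-cubes that are products of two-element sets.
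\end{definition}

Passing to a subclass or restricting the domain does not increase these dimensions.

\begin{definition}[One-inclusion Graph]
Let $W\subseteq\Y^D$ with $D$ finite. The \emph{vertices} of its one-inclusion graph are the members of $W$. The \emph{edges of} a vertex $w$ are the $|D|$ pairs $(x,w|_{D\setminus\{x\}})$ with $x\in D$. The set of all edges is denoted $E(W)$, so that
\[
|E(W)|=\sum_{x\in D}\bigl|W|_{D\setminus\{x\}}\bigr|.
\]
\end{definition}

An edge is a question put to a learner: given all the other labels, what is the label of $x$? An edge may belong to one vertex or to many.

\subsection{Counting Edges}

The next lemma is the density bound of \citet{Pab26}. The idea of our proof is to give the vertices weights that cancel on every edge. Numerical weights that cancel in every direction are supported on a pseudo-cube, as \citet{Li26} observed over $\mathbb F_2$. But numerical weights provide just one unknown per vertex. We use polynomials as weights, and ask for cancellation in direction $i$ only at the point $i$. Playing a count of unknowns against a count of roots is a familiar device in coding theory; see e.g.\ \citep{Sud97}.

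\begin{lemma}[Small DS Dimension Forces Many Edges]\label{lem:edges}
If $W\subseteq\Y^{[n]}$ is finite and has DS dimension at most $d$, then
\[
|E(W)|\ge(n-d)|W|.
\]
\end{lemma}

\begin{proof}
Suppose that $|E(W)|<(n-d)|W|$. Give each $w\in W$ an unknown real polynomial $p_w(t)$ of degree less than $n-d$. For a pattern $u$ on a subset of $[n]$, let $p_u$ be the sum of $p_w$ over all $w\in W$ that extend $u$. Require that
\begin{equation}\label{eq:system}
p_v(i)=0\qquad\text{for every edge }(i,v)\in E(W).
\end{equation}
These are $|E(W)|$ homogeneous linear equations in $(n-d)|W|$ coefficients, so they have a nonzero solution. Fix one, and choose an inclusion-minimal $A\subseteq[n]$ for which
\[
B=\{u\in W|_A:\ p_u\text{ is not the zero polynomial}\}
\]
is non-empty. Such a set exists because $B$ is non-empty for $A=[n]$. Let $u\in B$ be arbitrary.

If $i\notin A$, then $p_u$ is the sum of $p_v$ over the edges $(i,v)$ in which $v$ extends $u$, so $p_u(i)=0$ by~\eqref{eq:system}. Thus $p_u$ is nonzero, has degree less than $n-d$, and has at least $n-|A|$ roots. Hence $|A|>d$.

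If $i\in A$, let $u'=u|_{A\setminus\{i\}}$. By minimality, $p_{u'}$ is the zero polynomial. It is also the sum of $p_v$ over the $v\in W|_A$ that extend $u'$. The summand $p_u$ is nonzero, so some other summand is nonzero. That is, some $v\in B$ differs from $u$ exactly at $i$.

So $B\subseteq W|_A$ is a pseudo-cube on more than $d$ points, a contradiction.
\end{proof}

\subsection{The Prediction Rule}

Lemma~\ref{lem:edges} is precisely Hall's condition for giving every vertex $n-d$ edges of its own. This use of the marriage theorem, which treats finite and infinite label sets alike, follows \citet{ADDST24}. The resulting rule and its leave-one-out analysis go back to \citet{HLW94}.

\begin{fact}[Marriage Theorem; \citealp{Hall48}]\label{fact:hall}
Let $(E_j)_{j\in J}$ be a possibly infinite family of finite sets. If $|\bigcup_{j\in J'}E_j|\ge|J'|$ for every finite $J'\subseteq J$, then there are pairwise distinct elements $e_j\in E_j$, $j\in J$.
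\end{fact}

\begin{prop}[Many Edges Give Good Predictions]\label{prop:rule}
Let $\cH$ be non-empty with DS dimension at most $d$. One can assign a function $f_T:\X\to\Y$ to every finite sequence $T$ of examples so that, for every distribution $\cQ$ on a finite realizable set and every $m\ge1$,
\[
\mathbb E_{T\sim\cQ^m}\bigl[L_\cQ(f_T)\bigr]\le\frac d{m+1}.
\]
\end{prop}

\begin{proof}
For each finite $D\subseteq\X$ with $|D|>d$, form a family that lists the set of edges of each $w\in\cH|_D$ exactly $|D|-d$ times. Consider a finite subfamily, and let $W$ be the set of vertices that it involves. The subfamily has at most $(|D|-d)|W|$ members, and its union is $E(W)$. By Lemma~\ref{lem:edges} and Fact~\ref{fact:hall}, we can therefore let every vertex \emph{own} all but $d$ of its edges, with no edge having two owners. When $|D|\le d$, we leave all edges unowned. In both cases a vertex fails to own at most $d$ of its edges.

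Suppose that the examples in $T$ form a realizable pattern $u$. If $x$ is in the domain of $u$, set $f_T(x)=u(x)$. If it is not, and the edge $(x,u)$ has an owner $w$, set $f_T(x)=w(x)$. In all other cases, including non-realizable $T$, use a fixed default label.

Draw $(x_1,y_1),\ldots,(x_{m+1},y_{m+1})$ independently from $\cQ$. Let $w$ be the pattern that they form, and let $T_i$ be the sequence without its $i$th entry. If $f_{T_i}(x_i)\ne y_i$, then $x_i$ occurs only once in the sequence and $w$ does not own its edge at $x_i$. So at most $d$ of the $m+1$ events $f_{T_i}(x_i)\ne y_i$ occur. Each of them has probability $\mathbb E_{T\sim\cQ^m}[L_\cQ(f_T)]$, and the bound follows.
\end{proof}

\section{\texorpdfstring{Finite DS Dimension $\equiv$ Learnability}{Finite DS Dimension is Equivalent to Learnability}}\label{sec:learn}

\subsection{Outline}
It remains to obtain high confidence and to handle noise. One algorithm does both. By boosting \citep{FS97}, a short vote of predictors $f_T$ fits the sample as well as any member of $\cH$. Such a vote is described by few examples, so it generalizes \citep{LW86}. This is the route through sample compression of \citet*{DMY16}.

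\subsection{The Algorithm}
Let $\cH,d,n$ be as in Theorem~\ref{thm:rates}. Put $m=4d$ and $k=\lceil5\log_2(2n)\rceil$, so that $r=mk$. Let $L_S(h)$ be the fraction of the entries of $S$ on which $h$ errs.

\begin{algo}
The input is a sample $S$ of size $n$. For each $I\in[n]^r$, cut the sequence of examples indexed by $I$ into consecutive blocks $T_1,\ldots,T_k$ of length $m$. Let $g_I(x)$ be the most frequent label among $f_{T_1}(x),\ldots,f_{T_k}(x)$, with ties going to the earliest. Output a function $\hat h=g_I$ that minimizes $L_S(g_I)$.
\end{algo}

\begin{lemma}[Short Votes Fit the Sample]\label{lem:fit}
For every sample $S$ of size $n$ and every $h\in\cH$, we have $L_S(\hat h)\le L_S(h)$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of examples in $S$ on which $h$ is correct. We may assume that $Z\ne\emptyset$. It is enough to find $T_1,\ldots,T_k\in Z^m$ whose vote is correct on all of $Z$.

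Start with weight $1$ on each example of $Z$. In round $j\in[k]$, apply Proposition~\ref{prop:rule} to the normalized weights. It provides $T_j\in Z^m$ such that $f_{T_j}$ errs on at most a quarter of the total weight. Triple the weights of the examples on which $f_{T_j}$ errs.

After $k$ rounds the total weight is at most $n(3/2)^k$. This is less than $3^{k/2}$, because $(4/3)^{k/2}\ge2^{k/5}>n$. So each example of $Z$ is misclassified in fewer than $k/2$ rounds.
\end{proof}

\subsection{Wrapping Up}

We use the inequality of \citet{Hoe63}: a sum of at most $n$ independent $\{0,1\}$-valued variables exceeds its mean by more than $s$ with probability at most $e^{-2s^2/n}$, and the same holds for falling below its mean.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Assume that $n\ge2\lambda$, since otherwise both bounds are trivial. Note that $\lambda\ge r+1$ and $(n^r+1)e^{-\lambda}\le\delta$. Fix $I\in[n]^r$ and condition on the examples indexed by $I$. This determines $g_I$. The other examples, at least $n-r$ in number, are still independent draws from $\cD$.

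\emph{Realizable case.} Let $\varepsilon=2\lambda/n\le1$. The probability that $L_\cD(g_I)>\varepsilon$ and $L_S(g_I)=0$ is at most $e^{-\varepsilon(n-r)}\le e^{-\lambda}$. With probability at least $1-\delta$, this happens for no $I$. The probability that $S$ is not realizable is at most $nL_\cD(h)$ for every $h\in\cH$, so it is zero. By Lemma~\ref{lem:fit}, $L_S(\hat h)=0$ almost surely, and the first bound follows.

\emph{Agnostic case.} Let $s=\sqrt{n\lambda/2}$, and fix $h\in\cH$ with $L_\cD(h)\le L_\cD(\cH)+1/n$. By Hoeffding's inequality, each of the $n^r+1$ inequalities
\[
L_\cD(g_I)\le L_S(g_I)+\frac{r+s}n\quad(I\in[n]^r),\qquad L_S(h)\le L_\cD(h)+\frac sn
\]
fails with probability at most $e^{-\lambda}$. When all of them hold, Lemma~\ref{lem:fit} gives
\[
L_\cD(\hat h)-L_\cD(\cH)\le\frac{r+1+2s}n\le\frac\lambda n+\sqrt{\frac{2\lambda}n}\le3\sqrt{\frac\lambda n}.\qedhere
\]
\end{proof}

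\begin{proof}[Proof of Theorem~\ref{thm:A}]
By Theorem~\ref{thm:rates}, finite DS dimension implies agnostic learnability, which includes realizable learnability. The remaining implication is due to \citet{DS14}, and we recall its proof.

Suppose that the DS dimension is infinite, and consider a possibly randomized learner that uses $n\ge1$ examples. Take a pseudo-cube $B\subseteq\cH|_D$ with $|D|\ge2n$. Choose $b\in B$ uniformly, and let $\cD_b$ be the uniform distribution on the graph of $b$, which is realizable. The unlabeled sample and the test point $x$ are independent of $b$, and $x$ is outside the sample with probability at least $1/2$. Fix such points, and condition on $b|_{D\setminus\{x\}}$. The input of the learner is now fixed, while $b(x)$ is uniform over at least two labels. So the learner errs with conditional probability at least $1/2$.

Hence for some $b$ the expected error under $\cD_b$ is at least $1/4$. The error then exceeds $1/8$ with probability at least $1/7$. As $n$ was arbitrary, $\cH$ is not PAC learnable.
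\end{proof}

\section{\texorpdfstring{Finite Natarajan Dimension $\not\equiv$ Learnability}{Finite Natarajan Dimension is Not Equivalent to Learnability}}\label{sec:nat}

\subsection{Outline}
\citet{BCDMY22} obtain Theorem~\ref{thm:B} from the cosets of certain finite groups, whose existence they quote from the topological work of \citet{JS03}. We keep their passage from groups to classes, and construct the groups directly as permutation groups. Retractions already play a central role in \citep{JS03}. The method of acting on glued subgroups comes from \citet{Otto12} and \citet*{ABO22}. We adapt the small part of it that is needed here.

\subsection{The Group}
Fix $d\ge2$. All groups below are finite and come with generators $z_1,\ldots,z_d$ of order two, so a word over the alphabet $[d]$ has a value in the group. For $C\subseteq[d]$, let $G_C$ be the subgroup of $G$ generated by $\{z_i:i\in C\}$, and let $w_C$ be the word $w$ with all letters outside $C$ deleted.

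Call $G$ \emph{retractable} if $w=1$ in $G$ implies $w_C=1$ in $G$ for every $C$. Deletion then defines a homomorphism $G\to G_C$ that fixes $G_C$ pointwise. Applying these homomorphisms shows that
\begin{equation}\label{eq:cap}
G_A\cap G_B=G_{A\cap B}\qquad\text{and}\qquad z_i\notin G_{[d]\setminus\{i\}}.
\end{equation}
Let words act from the right on the set $\Omega(A,B)=G_A\cup G_B$, one letter at a time:
\[
g\cdot i=\begin{cases}gz_i&\text{if $g\in G_A$ and $i\in A$, or if $g\in G_B$ and $i\in B$,}\\ g&\text{otherwise.}\end{cases}
\]
Every letter acts as a permutation of order at most two.

\begin{definition}[Good Group]
A retractable group $G$ is \emph{$k$-good} if every word that equals $1$ in $G$ acts trivially on $\Omega(A,B)$ whenever $|A\cup B|\le k$.
\end{definition}

For $B\subseteq A$ the condition follows from retractability, since $w$ then acts as multiplication by $w_A$.

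\begin{claim}[Orbits]\label{claim:orbits}
Let $G$ be retractable and $A,B,C\subseteq[d]$. Under the action of the letters in $C$, each orbit in $\Omega(A,B)$ is isomorphic to $\Omega(A',B')$ for some $A',B'\in\{A\cap C,B\cap C\}$.
\end{claim}

\begin{proof}
Left multiplication by an element of $G_{A\cap B}$ commutes with the action. So an orbit that meets $G_{A\cap B}$ is isomorphic to the orbit of $1$, which is $\Omega(A\cap C,B\cap C)$ by~\eqref{eq:cap}. Now take an orbit that avoids $G_{A\cap B}$ and contains, say, $g\in G_A\setminus G_B$. On $G_A\setminus G_B$ the letters in $A$ multiply and the others do nothing. The orbit thus stays in $G_A\setminus G_B$ and equals $gG_{A\cap C}$, a copy of $\Omega(A\cap C,A\cap C)$.
\end{proof}

\begin{lemma}[Good Groups Exist]\label{lem:good}
There is a $k$-good group for every $k\ge0$.
\end{lemma}

\begin{proof}
The group $(\mathbb Z/2\mathbb Z)^d$ is $0$-good. Given a $k$-good group $G$, let the letters act on the disjoint union of the following \emph{pieces}: $G$ itself, under right multiplication, and all $\Omega(A,B)$ with $|A|,|B|\le k$. We show that the permutation group $F$ that they generate is $(k+1)$-good.

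First, $F$ is retractable. Indeed, let $w=1$ in $F$ and $C\subseteq[d]$. Then $w_C=1$ in $G$. By Claim~\ref{claim:orbits}, a $C$-orbit in any other piece is a copy of a piece $\Omega(A',B')$ with $A',B'\subseteq C$. On $\Omega(A',B')$ the word $w_C$ acts as $w$ does, that is, trivially.

Second, the natural map $F_C\to G_C$ is an isomorphism when $|C|\le k$. Indeed, a word over $C$ that equals $1$ in $G$ acts trivially on each of these orbits, because $|A'\cup B'|\le k$ and $G$ is $k$-good.

Finally, let $|A\cup B|\le k+1$. We may assume that neither set contains the other, so $|A|,|B|\le k$. By~\eqref{eq:cap}, the set $F_A\cup F_B$ consists of $F_A$ and $F_B$ glued along $F_{A\cap B}$. The isomorphisms above identify it, together with its action, with the piece $G_A\cup G_B$. Words that equal $1$ in $F$ act trivially on that piece by the definition of~$F$.
\end{proof}

\subsection{Wrapping Up}

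\begin{proof}[Proof of Theorem~\ref{thm:B}]
Let $G$ be $d$-good, put $H_i=G_{[d]\setminus\{i\}}$, and define
\[
P_d=\{(gH_1,\ldots,gH_d):g\in G\}.
\]
By~\eqref{eq:cap}, replacing $g$ with $gz_i$ changes exactly the $i$th coset. So $P_d$ is a pseudo-cube.

Suppose that the restriction of $P_d$ to two coordinates $i\ne j$ contains a product of two-element sets. After a left multiplication, one of the four patterns is $(H_i,H_j)$. The others are then $(H_i,aH_j)$, $(bH_i,H_j)$ and $(bH_i,aH_j)$, for some $a\in H_i\setminus H_j$ and $b\in H_j\setminus H_i$. The last pattern comes from an element $g\in aH_j\cap bH_i$.

Since $G$ is $d$-good, the action of words on $H_i\cup H_j$ is an action of $G$. In this action $1\cdot a=a\notin H_j$, and every element of $H_j$ maps the subset $H_j$ onto itself. As $g\in aH_j$, we get $1\cdot g\notin H_j$. Symmetrically, $1\cdot g\notin H_i$. This is impossible, so $P_d$ has Natarajan dimension $1$.

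Place the classes $P_2,P_3,\ldots$ on disjoint domains, and extend each function by one new label $\star$ outside its own domain. The union $\cH$ has infinite DS dimension. Suppose that its restriction to two points contains a product of two-element sets. One of the four patterns avoids $\star$, so both points lie in the domain of the same $P_d$. No function takes the value $\star$ at exactly one of these points, so the product does not involve $\star$. All four patterns thus come from $P_d$, which we have ruled out. Hence $\cH$ has Natarajan dimension $1$, and it is not learnable by Theorem~\ref{thm:A}.
\end{proof}

\end{document}
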